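# A sharp phase transition for Bayesian recovery in inverse problems with general distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a signal drawn from an arbitrary prior, given independent measurements with general forward operator and noise distributions. Existing theory gives a sufficient number of measurements, namely the coherence $\mu$ times the log of an approximate covering number. We show that recovery has a *sharp phase transition*. Each signal has a threshold $m^*$. Below it no method reaches the target accuracy, and above it posterior sampling does, up to a factor arbitrarily close to two. The transition has width $O(\sqrt{m^*\mu\Lambda}+\mu\Lambda)$, where $\Lambda$ is logarithmic in $\mu$ and the signal-to-noise ratio. This width is optimal, including the logarithm.

The result follows from an amplification theorem for general statistical models. Any method that succeeds with probability $\delta$ from $m$ measurements can be turned into one that succeeds with probability $1-4\delta$, at nearly the same accuracy, by increasing $\sqrt m$ by $O(\sqrt{\mu\Lambda\log(1/\delta)})$. A variant of the conversion preserves polynomial running time. The main tool is an isoperimetric inequality for samples from which many points are deleted and very few are inserted.

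## 1 Introduction

Many problems in imaging ask for an unknown vector $x^*\in\mathbb R^n$, given measurements

$$y_i=\langle a_i,x^*\rangle+e_i,\qquad i=1,\dots,m.\tag{1.1}$$

In the Bayesian approach, $x^*$ is drawn from a prior $\mathcal P$, often a generative model, and is reconstructed by sampling from the posterior. Adcock and Huang [1], extending Jalal et al. [2], analyzed this method for general distributions. When the $a_i$ are rescaled random rows of an orthogonal matrix $U$, they obtain error $O(\eta+\sigma)$ with probability $1-O(\delta)$ once

$$m\gtrsim\mu(U;D)\,\big[\log\mathrm{Cov}_{\eta,\delta}(\mathcal P)+\log(1/\delta)\big].\tag{1.2}$$

Here $\sigma$ is the noise level, $\mathrm{Cov}_{\eta,\delta}(\mathcal P)$ is the number of $\eta$-balls needed to cover mass $1-\delta$, and $\mu(U;D)=n\sup_{0\ne v\in D}\|Uv\|_\infty^2/\|v\|^2$ is the coherence relative to $D=\mathrm{supp}(\mathcal P)-\mathrm{supp}(\mathcal P)$.

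This condition is only sufficient, and recovery may begin much earlier. For convex programs with Gaussian matrices far more is known: the probability of success jumps from near zero to near one in a short window [3, 4]. That theory relies on convexity and rotation invariance, neither of which is available for a learned prior with Fourier measurements. We therefore ask: *for general prior, measurement and noise distributions, is there a definite number of measurements at which recovery becomes possible, and how quickly does the transition occur?*

### 1.1 Overview

Let $\Sigma=\mathrm{supp}(\mathcal P)$, and let $\mathcal C\supseteq\Sigma$ be a closed set of permitted reconstructions. The default choice is $\mathcal C=\Sigma$. We make three assumptions.

**(i) Independent, isotropic measurements.** The $a_i$ are i.i.d., with $\mathbb E\langle a_i,v\rangle^2=\|v\|^2$ for all $v$. Dividing (1.1) by $\sqrt m$ gives the normalization of [1].

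**(ii) Coherence.** For some $\mu\ge1$, we have $\mathbb E\langle a_i,v\rangle^4\le\mu\|v\|^4$ for all $v\in\Sigma-\mathcal C$.

**(iii) Noise.** The $e_i$ are i.i.d. and independent of the $a_i$ and $x^*$. They have mean zero, variance $\sigma^2>0$, fourth moment at most $\mu\sigma^4$, and a density bounded by $\beta/\sigma$, where $\beta\ge1$.

Given a radius $r$ and parameters $0<\theta,\delta\le1/2$, set

$$\Lambda=\log\frac{\beta\mu(2+r/\sigma)}{\theta},\qquad w=w(\delta)=\frac{C_0}{\theta}\sqrt{\mu\Lambda\log(1/\delta)},\tag{1.3}$$

where $C_0$ is a universal constant. Neither quantity involves $n$ or the complexity of $\mathcal P$.

**Theorem 1.1 (Simplified main result).** *Assume (i)–(iii) with $\mathcal C=\Sigma$ contained in the ball of radius $r$. Let $\varepsilon\ge\sigma$ and $\theta=1/2$. There is a function $m^*$ on $\Sigma$ such that, for $x^*\sim\mathcal P$, every $m$ and every $0<\delta\le1/2$:*

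*(a) every estimator $\hat x$ satisfies*
$$\mathbb P\big[\|\hat x-x^*\|\le\varepsilon/4\ \text{ and }\ \sqrt m<\sqrt{m^*(x^*)}-w\big]\le9\delta;$$

*(b) a posterior sample $\hat x$ satisfies*
$$\mathbb P\big[\|\hat x-x^*\|>3\varepsilon\ \text{ and }\ \sqrt m\ge\sqrt{m^*(x^*)}+w\big]\le5\delta.$$

The transition is therefore sharp whenever $m^*\gg\mu\Lambda$. In the full result, Theorem 3.4, the two accuracies are $(1\pm\theta)\varepsilon$ for optimal estimators. The threshold must be allowed to depend on the signal, since $\mathcal P$ may be a mixture of an easy prior and a hard one.

Theorem 1.1 rests on a statement that involves no prior. Write $\mathbb P_x$ for probability when the signal is $x$.

**Theorem 1.2 (Amplification, simplified).** *Assume (i)–(iii) and let $\varepsilon\ge\sigma$. For every $\mathcal C$-valued estimator $\hat x$ using $m$ measurements, there is an estimator $\tilde x$ using at most $(\sqrt m+w)^2$ measurements such that, for every $x\in\Sigma$ with $\|x\|\le r$,*

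$$\mathbb P_x[\|\hat x-x\|\le\varepsilon]\ge\delta\quad\Longrightarrow\quad\mathbb P_x[\|\tilde x-x\|\le(1+\theta)\varepsilon]\ge1-4\delta.$$

Up to the factor $\Lambda$, the rate (1.2) is the case $m=0$. Indeed, guessing a random centre of an approximate cover succeeds with probability at least $1/\mathrm{Cov}_{\eta,\delta}(\mathcal P)$ on every covered signal. Theorem 1.2 shows that the same law, measured on the scale $\sqrt m$, holds from every starting point.

### 1.2 Examples

*Subgaussian and heavy-tailed matrices.* If the entries of $a_i$ are independent, centred and of unit variance, with bounded fourth moments, then (ii) holds with $\mathcal C=\mathbb R^n$ and $\mu=O(1)$. With Gaussian noise, every prior has a transition of width $O(\sqrt{m^*\Lambda}+\Lambda)$.

*Subsampled orthogonal transforms.* Let $a_i/\sqrt n$ be a uniformly random row of $U$, and let the noise be Gaussian. Then one may take $\mu=\max\{3,\mu(U;D)\}$. The best constant in (ii) can be much smaller. If $D$ is a random $k$-dimensional subspace and $n\gtrsim k^2$, it is $O(1)$ with high probability [5], whereas $\mu(U;D)\ge k$.

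*Generative priors.* Let $\mathcal P$ be the pushforward of $\mathcal N(0,I_k)$ by a map with Lipschitz constant $O(r/\sqrt k)$. Theorem 3.6 gives a single threshold for the whole prior, with relative width $O\big(\sqrt{\mu\Lambda}\,(m^{-1/2}+k^{-1/2}r/\sigma)\big)$ whenever this quantity is small. No randomness of the network weights is needed.

### 1.3 Significance

**1.** To the best of our knowledge, this is the first sharp phase transition for Bayesian recovery that allows both an arbitrary prior and structured measurements.

**2.** It shows that coherence controls the *width* of the transition. The dependence on $\mu$, $\delta$ and the signal-to-noise ratio is optimal (Theorem 4.1).

**3.** High confidence costs only a lower-order number of measurements when $m\gg\mu\Lambda\log(1/\delta)$. Repeating the experiment would multiply $m$ by $\log(1/\delta)$.

**4.** Computational thresholds are sharp as well. When $m\gg\mu(\Lambda+\log m)$, an efficient method that works 1% of the time yields one that works 99% of the time from 1% more measurements (Remark 3.3).

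### 1.4 Related work

Covering number bounds for posterior sampling were introduced in [2], generalized in [1], and extended to sensor placement and one-bit measurements in [6, 7]. They determine the sample complexity at best up to constant and logarithmic factors. Exact Bayesian asymptotics are known for Gaussian-like matrices with product, sparse or rotationally invariant priors [8, 9, 10]. Those works compute the location of the transition in specific models. We prove its existence, and find its worst-case width, in general.

The closest results come from coding theory. Tillich and Zémor [11] showed that decoding a binary linear code has a sharp threshold, with width controlled by the minimum distance; see [12] for larger alphabets. Here $m/\mu$ plays the role of the distance, but there is no linearity, symmetry or monotone event to exploit.

The idea of turning a weak decoder into a list decoder by concentration of measure is due to Ahlswede and Dueck [13]. Liu, van Handel and Verdú [14] sharpened it using reverse hypercontractivity [15]. That route gives lists of size $\exp(O(\sqrt m))$. Here it would give a window of order $\mu\sqrt m$, which is informative only when $m\gg\mu^2$. Our inequality exploits *deletion* of measurements to obtain shorter lists and the optimal window.

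The proof uses Marton's sequential coupling method [16]. Inserting a few guessed measurements is inspired by the Friedgut–Bourgain principle that coarse thresholds have local causes [17]. A related amplification for local one-way functions appears in [18], and validation on held-out measurements appears in [19].

## 2 Preliminaries

### 2.1 Notation

We write $B_r(x)$ for the closed Euclidean ball, $B_r=B_r(0)$, $\Phi$ for the standard normal distribution function, and $\mathrm{KL}$ for relative entropy. Logarithms are natural, and $C$ denotes a universal constant. We will use the data processing bound

$$P(E)\log\frac1{Q(E)}\le\mathrm{KL}(P\|Q)+\log2.\tag{2.1}$$

A *general model* consists of signals $\Sigma$, candidates $\mathcal C$, a loss $d:\Sigma\times\mathcal C\to[0,\infty)$, and laws $K_x$ on a space $\mathcal Z$. Given $x$, the measurements are i.i.d. with law $K_x$. All spaces are standard Borel and all maps are measurable. Estimators may be randomized, and take values in $\mathcal C$ unless stated otherwise. In the linear model, a measurement is the pair $(a_i,y_i)$ and $d(x,c)=\|x-c\|$.

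### 2.2 Bounds for the measurement and noise distributions

We need two quantities. The first is the cost of checking a proposed reconstruction.

**Definition 2.1 (Verification cost).** A number $V\ge1$ is a *verification cost for* $(\varepsilon,\varepsilon')$ if, for every $0<\delta\le1/2$, there is a test using at most $V\log(1/\delta)$ measurements with the following property. For all $x\in\Sigma$ and $c\in\mathcal C$, with $\mathbb P_x$-probability at least $1-\delta$, it accepts $c$ if $d(x,c)\le\varepsilon$ and rejects $c$ if $d(x,c)>\varepsilon'$.

The second limits what one measurement can reveal.

**Definition 2.2 (Information bound).** Fix a probability measure $\nu$ on $\mathcal Z$. A law $K$ has *information bound* $B\ge0$ if $K\ll\nu$ and $\int\frac{dK}{d\nu}\,dK\le e^B$.

**Lemma 2.3.** *Assume (i)–(iii). If $\varepsilon\ge\sigma/2$, then $V=C\mu/\theta^2$ is a verification cost for $(\varepsilon,(1+\theta)\varepsilon)$. Let $\nu$ be the law of $(a_1,\sigma\xi)$, where $\xi$ is an independent standard Cauchy variable. Then every $K_x$ with $\|x\|\le r$ has information bound $B=\log(\pi\beta(2+r^2/\sigma^2))$.*

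### 2.3 Thinning and patching

**Definition 2.4.** Let $0<\kappa\le\gamma\le1/2$ and $z\in\mathcal Z^M$. A *$(\gamma,\kappa)$-edit* of $z$ is a random vector $z'\in(\mathcal Z\cup\{\varnothing\})^M$ obtained as follows. Independently, each entry is kept, erased (set to $\varnothing$), or replaced by a fresh draw from $\nu$, with respective probabilities

$$\frac{1-\gamma}{1+\kappa},\qquad\frac{\gamma}{1+\kappa},\qquad\frac{\kappa}{1+\kappa}.$$

Generating an edit requires no knowledge of the signal.

## 3 Main results

Our first result holds in any general model. The amplified estimator generates many edits of one sample, runs the original estimator on each, and tests the outputs on held-out measurements. It returns an accepted output, or *abstains* if there is none.

**Theorem 3.1 (Amplification).** *Let $V$ be a verification cost for $(\varepsilon,\varepsilon')$, and let $B\ge0$ and $0<\delta\le1/2$. Let $\hat x_0,\dots,\hat x_m$ be estimators, each using at most $m$ measurements. There is an estimator $\tilde x$, which may abstain, that uses at most*

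$$\Big(\sqrt m+140\sqrt{V(B+1+\log V)\log(1/\delta)}\Big)^2$$

*measurements and has the following properties.*

*(a) For every $x\in\Sigma$, the $\mathbb P_x$-probability that $\tilde x$ does not abstain and $d(x,\tilde x)>\varepsilon'$ is at most $\delta$.*

*(b) If $K_x$ has information bound $B$ and $\mathbb P_x[d(x,\hat x_j)\le\varepsilon]\ge\delta$ for some $j$, then $\tilde x$ abstains with $\mathbb P_x$-probability at most $3\delta$.*

In the linear model, Lemma 2.3 gives $B+1+\log V\le C\Lambda$. We fix $C_0$ in (1.3) so that the number of measurements above is at most $(\sqrt m+w)^2$. Theorem 1.2 follows.

Theorem 3.1 is a consequence of the following inequality.

**Theorem 3.2 (Isoperimetry for edits).** *Let $K$ have information bound $B$, and set $\widetilde K=(1-\gamma)K+\gamma\delta_\varnothing$ and $L=B+1+\log(\gamma/\kappa)$. Let $z\sim K^M$, and let $z'$ be a $(\gamma,\kappa)$-edit of $z$. Then, for all measurable sets $E$ and $F$,*

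$$\mathbb P[z\in E,\ z'\in F]\ \ge\ e^{-2\kappa M}\big[K^M(E)\,\widetilde K^M(F)\big]^{66L/\gamma}.$$

The exponent is governed by the erasure rate $\gamma$. The replacement rate $\kappa$, which is the one that incurs the factor $e^{-2\kappa M}$, enters the exponent only through a logarithm. It can therefore be taken very small.

**Remark 3.3 (Efficient algorithms).** Fix $\gamma$ and $\delta$, and let $m\ge1$. Choosing $\kappa=\gamma/M$ in the proof of Theorem 3.1 gives the same conclusions from

$$(1+2\gamma)m+CV(B+\log 2m)\log(1/\delta)/\gamma$$

measurements, using $(2me^B)^{C\log(1/\delta)/\gamma}$ calls to the original estimators. In the linear model this is polynomial in $m$, $\beta$ and $r/\sigma$. The conversion treats the estimator as a black box, and otherwise only needs to sample from $\nu$ and compute residuals.

### 3.1 Example: Bayesian recovery with an arbitrary prior

The *Bayes estimator for accuracy $\varepsilon$*, denoted $\hat x^\varepsilon_m$, maximizes the posterior mass of $B_\varepsilon(c)$ over $c\in\mathcal C$. This mass is upper semicontinuous in $c$ and vanishes at infinity, so a measurable maximizer exists. We fix one and define

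$$m^*(x)=\inf\big\{m\ge0:\ \mathbb P_x[\|\hat x^\varepsilon_m-x\|\le\varepsilon]\ge1/2\big\}.$$

**Theorem 3.4 (Phase transition).** *Assume (i)–(iii), and let $\varepsilon\ge\sigma$ and $x^*\sim\mathcal P$. For every $m$, every $r>0$ and all $0<\theta,\delta\le1/2$, the following hold.*

*(a) Every estimator $\hat x$ using $m$ measurements satisfies*
$$\mathbb P\big[\|\hat x-x^*\|\le(1-\theta)\varepsilon,\ \ \|x^*\|\le r,\ \ \sqrt m<\sqrt{m^*(x^*)}-w\big]\le9\delta.$$

*(b) A posterior sample $\hat x$ given $m$ measurements satisfies*
$$\mathbb P\big[\|\hat x-x^*\|>2(1+\theta)\varepsilon,\ \ \|x^*\|\le r,\ \ \sqrt m\ge\sqrt{m^*(x^*)}+w\big]\le5\delta.$$
*For $\hat x=\hat x_m^{(1+\theta)\varepsilon}$, the same bound holds without the factor $2$.*

Theorem 1.1 is the case $\theta=1/2$, since projecting an arbitrary estimate onto $\Sigma$ at most doubles its error.

As in [1], the signal may come from a real distribution $\mathcal R$ that is only close to $\mathcal P$.

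**Corollary 3.5 (Approximate priors).** *Let the noise be Gaussian, and let $(x^*,x^\circ)$ be a coupling of $\mathcal R$ and $\mathcal P$ with $\mathbb E\|x^*-x^\circ\|^2\le\omega^2$. Suppose that the measurements are generated from $x^*$ and the posterior is computed from $\mathcal P$. In the events of Theorem 3.4, replace $x^*$ by $x^\circ$ and $w$ by*

$$w'=\frac C\theta\sqrt{\frac{\mu\Lambda}{\delta}}\Big(1+\frac{\sqrt m\,\omega}{\sigma}\Big).$$

*Then each event has probability at most $\delta$.*

Thus the transition survives a Wasserstein error $W_2(\mathcal R,\mathcal P)\ll\sigma/\sqrt{\mu\Lambda}$. This condition involves neither $m$ nor $n$.

### 3.2 Example: Generative priors

For generative priors, concentration in the latent space removes the dependence on the signal.

**Theorem 3.6.** *Assume (i)–(iii) with Gaussian noise. Let $\mathcal P=G\sharp\mathcal N(0,I_k)$, where $G$ is $L_G$-Lipschitz. Let $\varepsilon\ge\sigma$, $\delta\le1/8$, $\mathcal P(B_r)\ge1-\delta$ and $L_G\sqrt{8\log(1/\delta)}\le\theta\varepsilon$. Suppose that, for $x^*\sim\mathcal P$, some estimator attains accuracy $\varepsilon$ with probability at least $3\delta$ from $m$ measurements. If*

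$$\sqrt M\ge(\sqrt m+2w)(1+3wL_G/\sigma),$$

*then from $M$ measurements some estimator attains accuracy $(1+\theta)^3\varepsilon$ with probability at least $1-6\delta$. Posterior sampling attains accuracy $2(1+\theta)^3\varepsilon$ with probability at least $1-7\delta$.*

There is no requirement that $k\ll n$, so this includes Lipschitz normalizing flows.

## 4 Width and location estimates

### 4.1 The width is optimal

**Theorem 4.1.** *Let $k\to\infty$, and let $\mu\ge16$ and $b$ be integers, possibly depending on $k$, with $2^b\ge\mu\log k$ and $b=o(k)$. There is a problem with a subsampled orthogonal transform and Gaussian noise, whose prior is uniform on a set $\Sigma\subseteq B_r$ of $2^k$ points, such that*

$$\mu(U;\Sigma-\Sigma)\le\mu,\qquad 2^b\le r/\sigma\le4^b,$$

*and the following holds. Set $m_0=\mu k/4$. There is an $s\in[\sqrt{\mu b}/6,\sqrt{\mu b}/4]$ such that, for each fixed $t\in\mathbb R$ and $m=\lfloor(\sqrt{m_0}+ts)^2\rfloor$:*

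*(a) one estimator recovers every $x\in\Sigma$ exactly with probability at least $\Phi(t)-o(1)$;*

*(b) no estimator attains error less than $r/4$ for $x^*\sim\mathcal P$ with probability more than $\Phi(t)+o(1)$.*

Take $\theta=1/2$ and $\varepsilon=\sigma$, so that $\Lambda\asymp b$. At $m_0$, every signal is recovered with probability at least $1/2-o(1)$. Reaching probability $1-O(\delta)$, for small fixed $\delta$, requires increasing $\sqrt m$ by order $\sqrt{\mu\Lambda\log(1/\delta)}$. Hence $w$ in Theorem 1.2 cannot be reduced by more than a constant factor.

The same is true of Theorem 1.1, for any choice of the function $m^*$. Its part (a), applied at $m_0$, forces $\sqrt{m^*}\le\sqrt{m_0}+w$ outside a set of mass $18\delta+o(1)$. Its part (b) then gives success probability $1-23\delta-o(1)$ once $\sqrt m\ge\sqrt{m_0}+2w$.

### 4.2 The location for finite classes

Let $\mathcal C=\Sigma\subseteq B_r$ be a finite set of at least two points, with pairwise distances greater than $2\sigma$. Let $m_\Sigma$ be the least number of measurements from which some estimator identifies every $x\in\Sigma$ with probability at least $0.9$.

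For a distribution $Q$ on $\Sigma$, let $H(Q)$ be its entropy, and let $I(Q)$ be the mutual information between $x\sim Q$ and a *single* measurement. Let $m_F$ be the least number $\ge1$ such that

$$H(Q)\le1+m_F\,I(Q)\qquad\text{for all }Q.$$

This is the lower bound suggested by Fano's method. It is nearly attained.

**Proposition 4.2.** *Assume (i)–(iii) and take $\theta=1/2$. Then*

$$0.9\,m_F\le m_\Sigma\le C\big(m_F\log(2\mu\Lambda)+\mu\big).$$

Relative to this information count, coherence contributes only a logarithmic factor and an additive term.

## 5 Limitations and future work

First, we do not compute $m^*$ in general. Proposition 4.2 locates the worst-case threshold up to a logarithm, and only for finite, separated classes.

Second, our measurements are i.i.d., so rows of $U$ are drawn with replacement. Theorem 3.1 covers i.i.d. blocks of measurements, but not the arbitrary matrix distributions allowed in [1].

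Third, Corollary 3.5 and Theorem 3.6 use Gaussian noise. They do not settle whether the density shift assumption of [1] can be removed.

Finally, the polynomial in Remark 3.3 has a large degree. Finding a practical version of the conversion is an open problem.

## References

[1] B. Adcock and N. Huang. How many measurements are enough? Bayesian recovery in inverse problems with general distributions. arXiv:2505.10630, 2025.

[2] A. Jalal, S. Karmalkar, A. G. Dimakis and E. Price. Instance-optimal compressed sensing via posterior sampling. *ICML*, 2021.

[3] D. Donoho and J. Tanner. Counting faces of randomly projected polytopes when the projection radically lowers dimension. *J. Amer. Math. Soc.*, 2009.

[4] D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp. Living on the edge: phase transitions in convex programs with random data. *Inf. Inference*, 2014.

[5] T. Figiel, J. Lindenstrauss and V. D. Milman. The dimension of almost spherical sections of convex bodies. *Acta Math.*, 1977.

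[6] J. Rowbottom, N. Huang, C.-B. Schönlieb and B. Adcock. Christoffel-DPS: Optimal sensor placement in diffusion posterior sampling for arbitrary distributions. arXiv:2605.06861, 2026.

[7] J. Ma, Y. Wu and Z. Liu. Recovery guarantees for posterior sampling of one-bit compressed sensing. arXiv:2610.11834, 2026.

[8] J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS*, 2019.

[9] G. Reeves, J. Xu and I. Zadik. The all-or-nothing phenomenon in sparse linear regression. *COLT*, 2019.

[10] Y. Xu, A. Maillard, L. Zdeborová and F. Krzakala. Fundamental limits of matrix sensing: exact asymptotics, universality, and applications. arXiv:2503.14121, 2025.

[11] J.-P. Tillich and G. Zémor. Discrete isoperimetric inequalities and the probability of a decoding error. *Combin. Probab. Comput.*, 2000.

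[12] F. Pernice, O. Sprumont and M. Wootters. List-decoding capacity implies capacity on the $q$-ary symmetric channel. *STOC*, 2025.

[13] R. Ahlswede and G. Dueck. Every bad code has a good subcode: a local converse to the coding theorem. *Z. Wahrsch. Verw. Gebiete*, 1976.

[14] J. Liu, R. van Handel and S. Verdú. Second-order converses via reverse hypercontractivity. *Math. Stat. Learn.*, 2019.

[15] E. Mossel, K. Oleszkiewicz and A. Sen. On reverse hypercontractivity. *Geom. Funct. Anal.*, 2013.

[16] K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory*, 1986.

[17] E. Friedgut, with an appendix by J. Bourgain. Sharp thresholds of graph properties, and the $k$-SAT problem. *J. Amer. Math. Soc.*, 1999.

[18] A. Bogdanov and A. Rosen. Input locality and hardness amplification. *J. Cryptology*, 2013.

[19] R. Ward. Compressed sensing with cross validation. *IEEE Trans. Inform. Theory*, 2009.

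## A Width and location estimates: proofs of Theorem 4.1 and Proposition 4.2

### A.1 Proof of Theorem 4.1

*Construction.* Take $U=I$ and $n=\mu b2^{kb}$. Label a fraction $2/\mu$ of the coordinates by linear forms $\ell:\mathbb F_2^k\to\{0,1\}$, using each form equally often. Label a further fraction $2/(\mu b)$ by $b$-tuples of forms, using each tuple equally often. For $u\in\mathbb F_2^k$, define

$$\sqrt n\,x_i(u)=\begin{cases}4^b\sigma\,\ell(u)&\text{if $i$ has label }\ell,\\[2pt] 2^b\sigma\sum_{j=1}^b2^{j-1}\ell_j(u)&\text{if $i$ has label }(\ell_1,\dots,\ell_b),\\[2pt] 0&\text{otherwise.}\end{cases}$$

These vectors lie in $B_r$ for $r=2\cdot4^b\sigma/\sqrt\mu$, and $2^b\le r/\sigma\le4^b$.

Two distinct elements of $\mathbb F_2^k$ disagree on half of all forms. Hence each nonzero difference $v$ satisfies $\|v\|^2\ge16^b\sigma^2/\mu$ and $n\|v\|_\infty^2\le16^b\sigma^2$. The coherence is therefore at most $\mu$, and the points are $r/2$-separated.

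*Counting equations.* A measurement involves $1$, $b$ or $0$ independent uniform forms. The number involved has mean $4/\mu$ and variance

$$\tau^2=2(b+1)/\mu-16/\mu^2\in[2b/\mu,\,4b/\mu].$$

Set $s=\mu\tau/8$, which lies in the stated interval. Let $N$ be the total number of forms in $m$ measurements. Then

$$\mathbb EN=k+t\tau\sqrt{m_0}+O(b),\qquad\mathrm{Var}\,N=(1+o(1))\tau^2m_0\asymp kb.$$

The summands are bounded by $b=o(\sqrt{kb})$. By the Lindeberg central limit theorem, $\mathbb P[N\ge k\pm k^{1/4}]\to\Phi(t)$.

*Part (a).* Round each labelled measurement to the nearest multiple of $2^b\sigma$. There are $O(k)$ such measurements in expectation, and each is misread with probability at most $2\exp(-4^b/8)\le2k^{-2}$. If $N\ge k+k^{1/4}$, the forms have full rank with probability at least $1-2^{-k^{1/4}}$. Solving the linear system then recovers $u$.

*Part (b).* Even given the noiseless values, $u$ is uniform on an affine space of dimension at least $k-N$. An open ball of radius $r/4$ contains at most one point of $\Sigma$. So when $N<k-k^{1/4}$, any estimator succeeds with conditional probability at most $2^{-k^{1/4}}$. ∎

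### A.2 Proof of Proposition 4.2

*Lower bound.* Suppose that $\hat x$ identifies every $x$ with probability at least $0.9$ from $m\ge1$ measurements. Fix $Q$, and let $q_x$ be the probability that $\hat x=x$ when the signal is drawn from $Q$. The mutual information between the signal and all $m$ measurements is at most $mI(Q)$. Applying (2.1) for each $x$, and then Gibbs' inequality, gives

$$mI(Q)\ge0.9\sum_xQ(x)\log(1/q_x)-\log2\ge0.9\,(H(Q)-1).$$

Thus $m_F\le m/0.9$.

*Upper bound.* Take $V$ and $B$ from Lemma 2.3, with $\varepsilon=\sigma$. By Jensen's inequality, $I(Q)\le\max_x\mathrm{KL}(K_x\|\nu)\le B$.

Fix a prior, and let $H_t$ be the conditional entropy of the signal given $t$ measurements. Then $H_0\le1+m_FB$. Applying the definition of $m_F$ to the posterior and averaging gives

$$H_t-H_{t+1}\ge(H_t-1)/m_F.$$

Hence $H_t\le1+m_FBe^{-t/m_F}$. At $t=\lceil m_F\log(VB)\rceil$, this is at most $J:=1+m_F/V$.

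By Markov's inequality, the true signal has posterior mass at least $e^{-20J}$ with probability at least $0.95$. There are at most $e^{20J}$ points with this much mass. We can test all of them, with total error probability $0.05$, using at most $V(20J+\log20)\le20m_F+23V$ fresh measurements.

So every prior admits an estimator with error probability at most $0.1$. Since $\Sigma$ is finite, the minimax theorem gives one estimator with this guarantee for all $x$. ∎

## B The linear model: proofs of Lemma 2.3, Theorem 3.4, Corollary 3.5 and Theorem 3.6

### B.1 Proof of Lemma 2.3

Let $v=x-c$ and $W=(y_1-\langle a_1,c\rangle)^2$. Then

$$\mathbb EW=\|v\|^2+\sigma^2,\qquad\mathbb EW^2\le8\mu(\|v\|^4+\sigma^4)\le8\mu(\mathbb EW)^2.$$

By Chebyshev's inequality, the mean of $\lceil2048\mu/\theta^2\rceil$ copies of $W$ has relative error at most $\theta/8$ with probability at least $3/4$. By Hoeffding's inequality, the median of $\lceil8\log(1/\delta)\rceil$ such means has this accuracy with probability at least $1-\delta$.

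Accept $c$ if the median is at most $(1+\theta/8)(\varepsilon^2+\sigma^2)$. On the good event, this accepts whenever $\|v\|\le\varepsilon$. If $\|v\|>(1+\theta)\varepsilon$, then $\varepsilon\ge\sigma/2$ gives $\mathbb EW\ge(1+2\theta/5)(\varepsilon^2+\sigma^2)$. The test then rejects, since $(1-\theta/8)(1+2\theta/5)>1+\theta/8$.

For the second claim, the density of $\sigma\xi$ is $\sigma/(\pi(\sigma^2+y^2))$. Hence $dK_x/d\nu\le\pi\beta(1+y^2/\sigma^2)$. The claim follows because $\mathbb E_xy_1^2=\|x\|^2+\sigma^2$. ∎

### B.2 Proof of Theorem 3.4

We first record two facts. Let $\tilde x$ be an estimator from Theorem 3.1, with final accuracy $\varepsilon'$, that uses at most $M$ measurements. Let $O$ be the event that it does not abstain. Both $O$ and $\tilde x$ are determined by the $M$ measurements and by randomness independent of everything else.

Conditioning on these, the optimality of the Bayes estimator gives

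$$\mathbb P[O,\ \|\hat x^{\varepsilon'}_M-x^*\|>\varepsilon']\le\mathbb P[O,\ \|\tilde x-x^*\|>\varepsilon']\le\delta.\tag{B.1}$$

A posterior sample $\hat x$ given the $M$ measurements has the same conditional law as $x^*$. Hence $\mathbb P[O,\ \|\tilde x-\hat x\|>\varepsilon']\le\delta$, and so

$$\mathbb P[O,\ \|\hat x-x^*\|>2\varepsilon']\le2\delta.\tag{B.2}$$

*Part (a).* Let $S$ be the set of $x\in\Sigma\cap B_r$ at which the given estimator attains accuracy $(1-\theta)\varepsilon$ with probability at least $\delta$. Signals outside $S$ contribute at most $\delta$ to the probability in question.

Since $(1-\theta)\varepsilon\ge\sigma/2$ and $(1+\theta)(1-\theta)\le1$, we may apply Theorem 3.1 with final accuracy $\varepsilon$ and $M=\lfloor(\sqrt m+w)^2\rfloor$. By its part (b) and (B.1),

$$\mathbb P[x^*\in S,\ \|\hat x^\varepsilon_M-x^*\|>\varepsilon]\le4\delta.$$

If $\sqrt m<\sqrt{m^*(x)}-w$, then $M<m^*(x)$, so $\hat x^\varepsilon_M$ fails at $x$ with probability greater than $1/2$. The points of $S$ with this property therefore have mass at most $8\delta$. The total is $9\delta$.

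*Part (b).* The event is empty unless $\sqrt m\ge w$. Let $m_1=\lfloor(\sqrt m-w)^2\rfloor$. Apply Theorem 3.1 to $\hat x^\varepsilon_0,\dots,\hat x^\varepsilon_{m_1}$, with final accuracy $(1+\theta)\varepsilon$.

The resulting estimator uses at most $m$ measurements. It abstains with probability at most $3\delta$ at every $x\in\Sigma\cap B_r$ with $m^*(x)\le m_1$. Both claims now follow from (B.1) and (B.2). ∎

### B.3 Proof of Corollary 3.5

Compare two joint laws of $(x^*,x^\circ)$, the measurements and the estimate. In the first, the measurements come from $x^*$. In the second, they come from $x^\circ$. By isotropy, the relative entropy between them is at most $m\omega^2/(2\sigma^2)$. Define $\delta_1$ by

$$\log\frac1{9\delta_1}=\frac1\delta\Big(\frac{m\omega^2}{2\sigma^2}+\log2\Big).$$

Then $w(\delta_1)\le w'$. By Theorem 3.4, each event has probability at most $9\delta_1$ under the second law. By (2.1), it has probability at most $\delta$ under the first. ∎

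### B.4 Proof of Theorem 3.6

Let $S$ be the set of $x\in\Sigma\cap B_r$ at which the estimator succeeds with probability at least $\delta$. Then $\mathcal P(S)\ge\delta$.

Theorem 1.2 gives an estimator $\tilde x$ that uses $m_1\le(\sqrt m+w)^2$ measurements and attains accuracy $(1+\theta)\varepsilon$ with probability at least $1-4\delta\ge1/2$ at each point of $S$. We replace abstention by a fixed point of $\mathcal C$.

Let $\omega=L_G\sqrt{8\log(1/\delta)}$. Apply the Gaussian isoperimetric inequality to $G^{-1}(S)$, using $\Phi^{-1}(\delta)\ge-\sqrt{2\log(1/\delta)}$. It shows that $x^*$ lies within distance $\omega$ of a point of $S$ with probability at least $1-\delta$.

If $x\in S$ and $\|x'-x\|\le\omega$, then $\mathrm{KL}(K_x^{m_1}\|K_{x'}^{m_1})\le m_1\omega^2/(2\sigma^2)$. Using (2.1) and $\omega\le\theta\varepsilon$, we get

$$\mathbb P_{x'}[\|\tilde x-x'\|\le(1+\theta)^2\varepsilon]\ \ge\ \tfrac14e^{-m_1\omega^2/\sigma^2}\ \ge\ \delta e^{-m_1\omega^2/\sigma^2}=:\delta_1.$$

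Now apply Theorem 3.1 to $\tilde x$, with parameter $\delta_1$ and final accuracy $(1+\theta)^3\varepsilon$. Since $w(\delta_1)\le w+3\sqrt{m_1}\,wL_G/\sigma$, the new estimator uses at most $M$ measurements.

For $x^*\sim\mathcal P$, it abstains with probability at most $5\delta$. This counts $\delta$ for lying outside $B_r$, $\delta$ for lying far from $S$, and $3\delta$ from Theorem 3.1(b). The claims follow from (B.1) and (B.2). ∎

## C Proofs of Theorems 3.1 and 3.2

The argument has three steps.

1. For one measurement, we couple any two laws near $K$ and $\widetilde K$ so that the coupling is near the law of an edit. Small discrepancies are absorbed by erasures, and only those larger than $\gamma$ require replacement.
2. We apply this coupling to one measurement at a time, which proves Theorem 3.2.
3. We deduce that a typical sample has many edits on which the original estimator succeeds, and we find one by verification.

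### C.1 Technical lemmas

For $t\ge0$, let $h(t)=t\log t-t+1$ and $\psi(t)=t\log(1+t)$.

**Lemma C.1.** *The function $\psi$ is increasing, and $\psi(\lambda t)\le\lambda^2\psi(t)$ for $\lambda\ge1$. Moreover, $\frac12\psi(|t-1|)\le h(t)\le2\psi(|t-1|)$.*

*Proof.* The scaling bound follows from $\log(1+\lambda t)\le\lambda\log(1+t)$. Put $a=|t-1|$. If $t\ge1$, then $h(t)=\int_0^a\log(1+v)\,dv$, which lies in $[\psi(a)/2,\psi(a)]$ by concavity. If $t<1$, then $a^2/2\le h(t)\le a^2$ and $a^2\log2\le\psi(a)\le a^2$. ∎

Let $\Pi$ be the joint law of a single entry $z\sim K$, the action taken on it (keep, erase or replace), and the edited entry $z'$.

**Lemma C.2 (One measurement).** *For any laws $Q\ll K$ and $Q'\ll\widetilde K$, there is a law $\Gamma$ on such triples, under which $z\sim Q$ and $z'\sim Q'$, with*

$$\mathrm{KL}(\Gamma\|\Pi)\le2\kappa+\frac{66L}\gamma\big[\mathrm{KL}(Q\|K)+\mathrm{KL}(Q'\|\widetilde K)\big].$$

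*Proof.* Write $f=dQ/dK$, $g=dQ'/d\widetilde K$, $g_0=g(\varnothing)$ and $\rho=dK/d\nu$. All integrals are over $\mathcal Z$ with respect to $K$. We have

$$\mathrm{KL}(Q\|K)=\int h(f),\qquad\mathrm{KL}(Q'\|\widetilde K)=(1-\gamma)\int h(g)+\gamma h(g_0),\tag{C.1}$$

and we may assume that both are finite.

*1. The coupling.* On $\mathcal Z$, define

$$c=\min\{f,(1-\gamma)g\},\qquad p=f-c,\qquad q=(1-\gamma)g-c.$$

Let $R=\int p=\gamma g_0+\int q$. Define $\Gamma$ as the sum of three measures:

- keep, with measure $c(z)K(dz)$ and $z'=z$;
- erase, with measure $\gamma g_0\,\frac{p(z)}RK(dz)$ and $z'=\varnothing$;
- replace, with measure $\frac{p(z)}RK(dz)\,q(z')K(dz')$.

The last two are omitted if $R=0$. The marginals are $(c+p)K=Q$ and $(c+q)K+\gamma g_0\delta_\varnothing=Q'$. Comparing densities with $\Pi$ gives

$$\mathrm{KL}(\Gamma\|\Pi)=\log(1+\kappa)+\underbrace{\int c\log\frac c{1-\gamma}+\gamma g_0\log g_0}_{T_1}+\underbrace{\int p\log\frac pR}_{T_2}+\underbrace{\int q\log\frac{q\rho}\kappa}_{T_3}.$$

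*2. Pointwise bounds.* Set

$$H=h(f)+h(g),\qquad s=|f-1|+|g-1|,\qquad\Psi=\gamma\psi(s/\gamma)=s\log(1+s/\gamma).$$

Lemma C.1 gives $\psi(s)\le4\psi(\max\{|f-1|,|g-1|\})\le8H$. Hence

$$\Psi\le8H/\gamma.\tag{C.2}$$

Also $f-(1-\gamma)g=\gamma+t$, where $t=(f-1)-(1-\gamma)(g-1)$ satisfies $|t|\le s$. Therefore

$$p=(\gamma+t)_+,\qquad q=(-\gamma-t)_+.\tag{C.3}$$

*3. The term $T_1$.* Since $\int c+\gamma g_0-1=-\int q\le0$, we have

$$T_1\le(1-\gamma)\int h\Big(\frac c{1-\gamma}\Big)+\gamma h(g_0).$$

The value $c/(1-\gamma)=\min\{f/(1-\gamma),g\}$ lies between $f$ and $g$. As $h$ is convex and nonnegative, $T_1\le\int H+\gamma h(g_0)$.

*4. The term $T_2$.* Expanding $h$ shows that $T_2=\gamma\int h(p/\gamma)-\gamma h(R/\gamma)$. By (C.3), $|p/\gamma-1|\le s/\gamma$. Lemma C.1 then gives $T_2\le2\int\Psi$.

*5. The term $T_3$.* Where $q>0$, the inequality $\log v\le v$ gives

$$q\log\frac{q\rho}\kappa=q\Big(B+2\log\frac q\kappa\Big)+q\log\frac{\kappa\rho e^{-B}}q\le q\Big(B+2\log\frac q\kappa\Big)+\kappa\rho e^{-B}.$$

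By (C.3), at such points $s>\gamma\ge\kappa$ and $q\le s$. In particular $s\le2\Psi$ and $s\log(s/\gamma)\le\Psi$. Thus

$$q\Big(B+2\log\frac q\kappa\Big)\le s\Big(B+2\log\frac\gamma\kappa\Big)+2s\log\frac s\gamma\le\Big(2B+4\log\frac\gamma\kappa+2\Big)\Psi.$$

Since $\int\rho\le e^B$, we obtain $T_2+T_3\le\kappa+4L\int\Psi$.

*6. Conclusion.* Adding these bounds and using (C.2) gives

$$\mathrm{KL}(\Gamma\|\Pi)\le2\kappa+\frac{33L}\gamma\int H+\gamma h(g_0).$$

The result follows from (C.1) and $1-\gamma\ge1/2$. ∎

### C.2 Proof of Theorem 3.2

We may assume that both sets have positive measure. Let $Q=K^M(\cdot\mid E)$ and $Q'=\widetilde K^M(\cdot\mid F)$.

Construct a law $\Gamma$ on $M$ triples sequentially. Given the first $i-1$ triples, apply Lemma C.2 to the conditional laws $Q(dz_i\mid z_{<i})$ and $Q'(dz_i'\mid z'_{<i})$. The coupling in that lemma is an explicit function of the densities, so this defines measurable kernels.

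Given the joint past, $z_i$ has law $Q(dz_i\mid z_{<i})$, and likewise for $z_i'$. Hence $z\sim Q$ and $z'\sim Q'$ under $\Gamma$. The chain rule for relative entropy now gives

$$\mathrm{KL}(\Gamma\|\Pi^M)\le2\kappa M+\frac{66L}\gamma\big[\mathrm{KL}(Q\|K^M)+\mathrm{KL}(Q'\|\widetilde K^M)\big]=2\kappa M+\frac{66L}\gamma\log\frac1{K^M(E)\widetilde K^M(F)}.$$

Finally, $\Gamma$ is concentrated on $\{z\in E,\ z'\in F\}$. By data processing, $-\log\Pi^M[z\in E,\ z'\in F]\le\mathrm{KL}(\Gamma\|\Pi^M)$. ∎

### C.3 Proof of Theorem 3.1

Let $0<\kappa\le\gamma\le1/2$ be parameters to be chosen, and let $L$ be as in Theorem 3.2. Set

$$u=\log\frac1\delta,\qquad M=\Big\lceil\frac m{1-\gamma}\Big\rceil,\qquad q_0=e^{-2\kappa M}\Big(\frac{\delta^2}4\Big)^{66L/\gamma},\qquad N=\Big\lceil\frac{4u}{\delta q_0}\Big\rceil.$$

Since $\delta\le1/2$, we have

$$\log N\le2\kappa M+270Lu/\gamma.\tag{C.4}$$

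*1. The estimator.* Take $M$ measurements $z$ and generate $N$ independent edits of $z$. For each edit with at least $m$ non-erased entries, run $\hat x_0,\dots,\hat x_m$ on the first $m$ of them. This gives at most $N(m+1)$ candidates.

Test all candidates on one fresh batch of measurements, with error probability $\delta/(N(m+1))$ per candidate. Return the first accepted candidate, or abstain if there is none.

The candidates are independent of the fresh batch. By a union bound, all tests are correct with probability at least $1-\delta$. This proves (a).

*2. Many edits are good.* Fix $x$ and $j$ as in (b), and let $K=K_x$. Let $\phi(z')$ be the probability that $\hat x_j$ attains accuracy $\varepsilon$ on the input $z'$. Set $\phi(z')=0$ if fewer than $m$ entries remain.

Under $\widetilde K^M$, the number of remaining entries is binomial with mean at least the integer $m$. It is therefore at least $m$ with probability at least $1/2$. Given the erasure pattern, the remaining entries are i.i.d. with law $K$. Thus $\int\phi\,d\widetilde K^M\ge\delta/2$, and $F=\{\phi\ge\delta/4\}$ satisfies $\widetilde K^M(F)\ge\delta/4$.

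Let $E=\{z:\mathbb P[z'\in F\mid z]<q_0\}$. By definition, $\mathbb P[z\in E,\ z'\in F]<q_0$. If $K^M(E)\ge\delta$, Theorem 3.2 would bound the same probability below by $q_0$. Hence $K^M(E)<\delta$.

For $z\notin E$, each edit yields an $\varepsilon$-accurate candidate with probability at least $q_0\delta/4$. All $N$ edits fail with probability at most $e^{-u}=\delta$. Adding the probabilities of $z\in E$, of this failure, and of an incorrect test proves (b).

*3. Counting measurements.* By (C.4), the total number used is at most

$$M+V\big[2\kappa M+271Lu/\gamma+\log(m+1)\big],\qquad\text{where }M\le(1+2\gamma)m+1.\tag{C.5}$$

Choose $\kappa=\gamma/V$, so that $L=B+1+\log V$. Let $T=VLu\ge\log2$, and choose $\gamma=\min\{1/2,\sqrt{T/m}\}$, with $\gamma=1/2$ if $m=0$. Then

$$\gamma m\le\sqrt{mT},\qquad T/\gamma\le2T+\sqrt{mT},\qquad2V\kappa M\le4\gamma m+1.$$

Using $\log(1+t)\le\sqrt t$, we also have

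$$V\log(m+1)\le V\log V+\sqrt{mV}\le2T+2\sqrt{mT}.$$

So (C.5) is at most $m+279\sqrt{mT}+547T\le(\sqrt m+140\sqrt T)^2$, as required.

The bounds in Remark 3.3 follow from (C.4) and (C.5) by keeping $\gamma$ fixed and taking $\kappa=\gamma/M$ instead. ∎
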